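# A short proof of asymptotic normality for tail estimation with missing largest observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Beirlant, Bladt, Maribe and Verster (2023) estimate the extreme value index of a Pareto-type distribution jointly with the number $m$ of missing top observations, using $k$ log-spacings. We give a short, self-contained proof of their central limit theorem. The assumptions are theirs: a second-order condition with negative index, an intermediate sequence $k$ with finite asymptotic bias, and $m/k\to\delta>0$. The likelihood equations are read as two moment equations, so that a single inversion gives existence, uniqueness, consistency and the limit law. One Gram matrix determines the bias and the covariance. We centre at $m/k$, and show that the published centring at $\delta$ is valid exactly when $\sqrt k(m/k-\delta)\to0$. The companion expansion for $m/k\to0$, with a $\sqrt k$-consistent pilot estimator, is also derived, with a corrected density.

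**Keywords and phrases:** Extreme value index, missing observations, moment equations, Rényi representation.

**Contents**

1. Introduction
2. Estimation of $\gamma$ and $m$ under the Pareto-type model
   - 2.1 The likelihood equations as moment equations
   - 2.2 Asymptotic results
3. Conclusion

Appendix A: Proof of Theorems

References

## 1. Introduction

Inference on rare events depends on the largest values in a sample, and in some applications these are the values that go unrecorded. Let $X_1,\dots,X_N$ be independent with a common Pareto-type distribution,

$$
P(X>x)=x^{-1/\gamma}\ell(x), \tag{1.1}
$$

where $\gamma>0$ is the extreme value index and $\ell$ is slowly varying. The $m$ largest values are missing and $m$ is unknown. The data are thus the order statistics $X_{1,N}\le\dots\le X_{n,N}$, with $n=N-m$.

Beirlant, Bladt, Maribe and Verster [2] estimate $(\gamma,m)$ by adapting the Hill [8] estimator, and apply the method to the under-recovery of large diamonds. Their main result, Theorem 2 in [2], is the joint asymptotic normality of the estimators when $m$ is of the same order as the number $k$ of spacings used. The proof rests on the exponential regression representation of log-spacings in [4, Theorem 4.1], and on the treatment of its remainder terms in the proof of [4, Theorem 4.2]. It then argues consistency separately, linearizes the two equations and computes a sandwich covariance.

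Several related results precede [2]. Eliminating $m$ from the likelihood equations gives the truncated Pareto estimator of [1]. The marginal limit law of a trimmed version of that estimator was obtained, in terms of a Wiener process, in [3, Theorem 1(c)]. The Hill estimator without extremes is approximated by a Gaussian process in [13], and likelihood estimators are built on that process in [13] and [12]. For strict Pareto data, the likelihood in [2] has the form of the Jelinski–Moranda model [9], in which the size of an exponential sample is unknown; see also [6].

The proof given here needs neither the exponential regression theorem nor a process approximation, and it has no separate consistency step. It rests on two observations.

* The likelihood equations match the spacings to a two-parameter curve against *affine* test functions. This makes the moment map injective. In a suitable basis, its Jacobian is the same Gram matrix that gives the covariance of the statistics.
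* The departure from the strict Pareto model enters the spacings as an exact difference. Against an affine function, its sum reduces to two endpoint values and an average.

The tools themselves are classical. The use of the Rényi representation [10] is standard for the Hill estimator [7, Section 3.2], and the inversion is the usual argument for moment estimators [11, Chapter 4]. The two statistics we use are essentially those of [2]. Our contribution is the shorter route, together with the corrections in Remarks 3 and 4.

Section 2 introduces the estimators and states the results, numbered as in [2]. Section 3 concludes, and Appendix A contains the proofs.

## 2. Estimation of $\gamma$ and $m$ under the Pareto-type model

### 2.1. The likelihood equations as moment equations

For $j=1,\dots,k$ let $V_j=\log(X_{n-j+1,N}/X_{n-j,N})$, and put

$$
H_{k,n}=\frac1k\sum_{j=1}^k jV_j,\qquad R_{k,n}=\sum_{j=1}^kV_j=\log\frac{X_{n,N}}{X_{n-k,N}}.
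$$

Here $H_{k,n}$ is the Hill estimator computed from the observed data. With $\hat\delta_k=\hat m_k/k$, the estimators $(\hat\gamma_k,\hat\delta_k)$ of [2, (2.2)] are defined as a solution $(g,d)\in(0,\infty)^2$ of

$$
H_{k,n}+d\,R_{k,n}=g,\qquad R_{k,n}=g\log(1+d^{-1}). \tag{2.1}
$$

If there is no solution, they may be given any fixed value. The system (2.1) is equivalent to

$$
\sum_{j=1}^k p(j/k)\,V_j=\int_0^1p(t)\,\frac{g}{t+d}\,dt\qquad\text{for every affine function }p. \tag{2.2}
$$

Indeed, the two equations in (2.1) are the cases $p(t)=t+d$ and $p(t)=1$, and these two functions span the affine functions.

For small $m$, [2, (2.5)] also considers a pilot estimator $\tilde\gamma_k$ of $\gamma$, a penalty $\lambda$, and the plug-in estimator

$$
\hat m_k^{(\lambda)}=\frac{k}{\exp(\lambda+R_{k,n}/\tilde\gamma_k)-1}. \tag{2.3}
$$

### 2.2. Asymptotic results

Let $Q$ be the quantile function of $X$ and $U(x)=Q(1-1/x)$. As in [2], we assume that for each $u>1$, as $x\to\infty$,

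$$
\frac{U(ux)}{U(x)}=u^\gamma\big\{1+h_{-\beta}(u)\,b(x)(1+o(1))\big\},\qquad h_{-\beta}(u)=\frac{1-u^{-\beta}}{\beta}. \tag{2.4}
$$

Here $\beta>0$, and $b$ or $-b$ is regularly varying with index $-\beta$. Write $b_{N,k}=b(N/k)$. The sequences $k$, $m$ and $\lambda$ are deterministic, and all limits are taken as $N\to\infty$.

The first result concerns a relatively small number of missing values. It is included for completeness and is not used for the main theorem.

**Theorem 1.** *Assume (2.4). Let $m\ge1$, $k\to\infty$, $k/N\to0$, $m/k\to0$ and $\lambda\to0$, and suppose that $\sqrt k(\tilde\gamma_k-\gamma)=O_p(1)$. Then, on a suitable probability space,*

$$
\hat m_k^{(\lambda)}=\Gamma_{m,k}\Big\{1-\lambda(1+o_p(1))-\frac{b_{N,k}}{\gamma\beta}(1+o_p(1))+\frac{\tilde\gamma_k-\gamma}{\gamma}\log\frac{k+m}{m}\,(1+o_p(1))\Big\},
$$

*where $\Gamma_{m,k}$ has density*

$$
f_{k,m}(y)=\frac{(k+m)!}{m!\,(k-1)!\,k^{m+1}}\;y^m\Big(1+\frac yk\Big)^{-(k+m+1)},\qquad y>0.
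$$

*If also $m^2/k\to0$, then $f_{k,m}(y)=\dfrac{y^me^{-y}}{m!}(1+o(1))$ for each $y>0$.*

We now state the main theorem. For $\delta>0$ and $a>0$, write

$$
L=\log(1+\delta^{-1}),\qquad D=\delta(1+\delta),\qquad \zeta_{\delta,a}=\frac{(1+\delta)^a-\delta^a}{a}.
$$

**Theorem 2.** *Assume (2.4). Let $k\to\infty$, $k/N\to0$, $m/k\to\delta\in(0,\infty)$ and $\sqrt k\,b_{N,k}\to\nu\in\mathbb R$. Then, with probability tending to one, (2.1) has exactly one solution in $(0,\infty)^2$, and*

$$
\sqrt k\begin{pmatrix}\hat\gamma_k-\gamma\\ \hat\delta_k-m/k\end{pmatrix}\to_d\mathcal N_2(\nu A,\Sigma), \tag{2.5}
$$

*where $1-DL^2>0$ and*

$$
A=\frac{D}{\gamma(1-DL^2)}\begin{pmatrix}\gamma/D&-\gamma L\\ L&-1\end{pmatrix}\begin{pmatrix}\zeta_{\delta,1+\beta}\\ \zeta_{\delta,\beta}\end{pmatrix},\qquad
\Sigma=\frac1{1-DL^2}\begin{pmatrix}\gamma^2&\gamma DL\\ \gamma DL&D\end{pmatrix}.
$$

*The same limit holds with $\delta$ in place of $m/k$ if and only if $\sqrt k(m/k-\delta)\to0$.*

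**Remark 3.** The vector $A$ and the matrix $\Sigma$ are those of [2]. The statement there is centred at $\delta$ and imposes no rate on $m/k\to\delta$, although its proof replaces $m/k$ by $\delta$ with an error $O(1/k)$. Some rate is necessary: for $m=\lfloor\delta k+k^{3/4}\rfloor$, (2.5) shows that $\sqrt k(\hat\delta_k-\delta)\to\infty$ in probability. Theorem 2 contains the published assertion in every case where that assertion is true, for instance when $m=\lfloor\delta k\rfloor$.

**Remark 4.** The density in Theorem 1 differs from the one printed in [2]. The observed maximum is the $(m+1)$-th largest value of the complete sample. Accordingly, for fixed $m$ the limit law of $\hat m_k^{(\lambda)}$ is Gamma$(m+1,1)$ rather than Gamma$(m,1)$. We also keep separate the terms $\lambda$ and $b_{N,k}/(\gamma\beta)$, which share one factor $1+o_p(1)$ in [2]. They can be merged when they have the same sign, but in general they may cancel.

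## 3. Conclusion

Under (2.4), with $m/k\to\delta>0$ and finite asymptotic bias, the limit theorem of [2] reduces to a central limit theorem for one weighted sum of independent exponential variables and the inversion of one smooth map. The argument also explains the constants. The covariance is $\gamma^2$ times the inverse Gram matrix of the functions $1$ and $-\gamma/(t+\delta)$ on $[0,1]$. The vector $A$ consists of the least squares coefficients of $(t+\delta)^\beta$ on these two functions. We have not treated missing values lying below the observed maximum, or a data-driven choice of $k$.

## Appendix A: Proof of Theorems

Besides textbook probability and calculus, we use two classical results.

* *Uniform convergence theorem* [5, Theorem 1.5.2]. If $b$ is regularly varying with index $-\beta<0$, then $b(ux)/b(x)\to u^{-\beta}$ as $x\to\infty$, uniformly in $u\ge a$, for each $a>0$.
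* *Rényi representation* [10]. If $E_1,E_2,\dots$ are independent standard exponential variables, then $T_i=\sum_{l=i+1}^NE_l/l$, $0\le i<N$, are jointly distributed as the decreasing order statistics of $N$ such variables.

The following consequence of (2.4) is well known (cf. [7, Appendix B.2]). We include its proof.

**Lemma 5.** *Under (2.4) there is a constant $c$ such that, for large $x$,*

$$
\log U(x)=c+\gamma\log x-r(x),
$$

*where $r(ux)/b(x)\to u^{-\beta}/\beta$ as $x\to\infty$, uniformly in $u\ge a$, for each $a>0$.*

*Proof.* Put $f(x)=\log U(x)-\gamma\log x$ and $\Delta(x)=f(2x)-f(x)$. By (2.4), $\Delta(x)\sim h_{-\beta}(2)b(x)$, so $\Delta(2x)/\Delta(x)\to2^{-\beta}<1$. For large $x$, the series $r(x)=\sum_{i\ge0}\Delta(2^ix)$ is therefore dominated by $|\Delta(x)|$ times a fixed convergent geometric series. Dominated convergence gives

$$
r(x)\sim\frac{\Delta(x)}{1-2^{-\beta}}\sim\frac{b(x)}{\beta}.
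$$

By telescoping, $f(x)+r(x)=\lim_if(2^ix)$. This limit does not depend on $x$, since $f(2^iux)-f(2^ix)\to0$ for each $u>1$ by (2.4). Call it $c$. The last assertion now follows from the uniform convergence theorem. $\square$

Since $U(e^{E_1})$ has the law of $X$, we may take $X_{N-i,N}=U(e^{T_i})$, with one sequence $(E_l)$ for all $N$. The variables $(E_l-1)/l$ are independent and centred, with summable variances. Hence $\Lambda_i=\sum_{l\le i}E_l/l-\log i$ converges almost surely to a finite limit, and

$$
e^{T_i}=\frac Ni\,e^{\Lambda_N-\Lambda_i},\qquad 1\le i<N. \tag{A.1}
$$

In both theorems $(m+k)/N\to0$, so $T_{m+k}\to\infty$ almost surely and Lemma 5 applies for large $N$. With $r_j=r(e^{T_{m+j}})$, it gives the exact identity

$$
V_j=\gamma\,\frac{E_{m+j}}{m+j}+r_j-r_{j-1},\qquad j=1,\dots,k. \tag{A.2}
$$

***Proof of Theorem 1.*** Let $W=\sum_{l=m+1}^{m+k}E_l/l$ and $\Gamma_{m,k}=k/(e^W-1)$. By the Rényi representation for sample size $m+k$, the variable $e^{-W}$ is distributed as the $(m+1)$-th smallest of $m+k$ uniform variables. It is therefore Beta$(m+1,k)$, and a change of variables gives the density $f_{k,m}$. Its approximation follows from $(1+y/k)^{-(k+m+1)}\to e^{-y}$ and $\prod_{i=0}^m(1+i/k)\to1$ when $m^2/k\to0$.

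Summing (A.2) gives $R_{k,n}=\gamma W+r_k-r_0$. By (A.1), almost surely,

$$
W=\log\frac{k+m}{m}+O(1),\qquad \frac kN\,e^{T_{m+k}}\to1,\qquad \frac kN\,e^{T_m}\to\infty.
$$

Lemma 5 then yields $r_k-r_0\sim b_{N,k}/\beta$. Put

$$
\eta=\lambda+\frac{R_{k,n}}{\tilde\gamma_k}-W=\lambda+\frac{r_k-r_0}{\tilde\gamma_k}-\frac{\tilde\gamma_k-\gamma}{\tilde\gamma_k}\,W.
$$

The last term is $O_p(k^{-1/2}\log k)$, so $\eta\to_p0$. As $W\to\infty$,

$$
\frac{\hat m_k^{(\lambda)}}{\Gamma_{m,k}}=\frac{e^W-1}{e^{W+\eta}-1}=1-\frac{e^\eta-1}{e^\eta-e^{-W}}=1-\eta(1+o_p(1)).
$$

Substituting the three terms of $\eta$ gives the expansion. $\square$

***Proof of Theorem 2.*** Write $\delta_k=m/k$ and

$$
v(t)=\begin{pmatrix}t+\delta\\-\gamma\end{pmatrix},\qquad w(t)=\frac{v(t)}{t+\delta},\qquad G=\int_0^1w(t)w(t)^{\top}dt,\qquad \mu=\int_0^1w(t)(t+\delta)^\beta dt.
$$

The components of $v$ form a basis of the affine functions. Hence $G$ is positive definite, and by (2.2) the likelihood equations read $S_k=\Phi(g,d)$, where

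$$
S_k=\sum_{j=1}^kv(j/k)V_j,\qquad \Phi(g,d)=\int_0^1v(t)\,\frac g{t+d}\,dt.
$$

*Step 1: the moment map.* The map $\Phi$ is smooth on $(0,\infty)^2$. The gradient of $g/(t+d)$ at $(\gamma,\delta)$ is $w(t)/(t+\delta)$, so $\Phi'(\gamma,\delta)=G$.

The map is also injective. If $\Phi(g,d)=\Phi(g_1,d_1)$, then

$$
\frac g{t+d}-\frac{g_1}{t+d_1}=\frac{p(t)}{(t+d)(t+d_1)},\qquad p(t)=(g-g_1)t+gd_1-g_1d,
$$

is orthogonal on $[0,1]$ to all affine functions, and in particular to $p$. Thus $p=0$, that is, $(g,d)=(g_1,d_1)$.

*Step 2: the statistic.* We show that

$$
\sqrt k\,\{S_k-\Phi(\gamma,\delta_k)\}\to_d\mathcal N_2(\nu\mu,\gamma^2G). \tag{A.3}
$$

The functions $w_k(t)=v(t)/(t+\delta_k)$ converge uniformly to $w$ on $[0,1]$ and have uniformly bounded derivatives. Their Riemann sums therefore satisfy $\gamma k^{-1}\sum_jw_k(j/k)=\Phi(\gamma,\delta_k)+O(1/k)$. By (A.2), the left side of (A.3) equals

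$$
\frac\gamma{\sqrt k}\sum_{j=1}^kw_k(j/k)(E_{m+j}-1)+\sqrt k\sum_{j=1}^kv(j/k)(r_j-r_{j-1})+O(k^{-1/2}).
$$

The first term has independent centred summands with bounded weights, and its covariance tends to $\gamma^2G$. By Lyapunov's central limit theorem it converges to $\mathcal N_2(0,\gamma^2G)$.

For the second term, note that $m\to\infty$. So (A.1) gives $(k/N)e^{T_{m+j}}=(j/k+\delta)^{-1}+o(1)$ almost surely, uniformly in $0\le j\le k$. By Lemma 5, in the same sense,

$$
\sqrt k\,r_j=\rho(j/k)+o(1),\qquad\text{where }\rho(t)=\nu(t+\delta)^\beta/\beta.
$$

Since the derivative $v'$ is constant, summation by parts writes the second term as

$$
v(1)\sqrt k\,r_k-v(0)\sqrt k\,r_0-\frac{v'}k\sum_{j=0}^{k-1}\sqrt k\,r_j.
$$

This converges almost surely to

$$
v(1)\rho(1)-v(0)\rho(0)-\int_0^1v'\rho(t)\,dt=\int_0^1v(t)\rho'(t)\,dt=\nu\mu,
$$

which proves (A.3).

*Step 3: inversion.* By the inverse function theorem, $\Phi$ has a continuously differentiable inverse $\Psi$ on a ball centred at $\Phi(\gamma,\delta)$, with derivative $G^{-1}$ at the centre. Both $\Phi(\gamma,\delta_k)$ and, by (A.3), $S_k$ converge in probability to that centre. So, with probability tending to one, $\Psi(S_k)$ solves (2.1), and by Step 1 it is the only solution. Integrating $\Psi'$ along the segment from $\Phi(\gamma,\delta_k)$ to $S_k$ gives

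$$
\sqrt k\begin{pmatrix}\hat\gamma_k-\gamma\\ \hat\delta_k-\delta_k\end{pmatrix}=\{G^{-1}+o_p(1)\}\sqrt k\,\{S_k-\Phi(\gamma,\delta_k)\}\to_d\mathcal N_2(\nu G^{-1}\mu,\gamma^2G^{-1}).
$$

The integrals are elementary:

$$
G=\begin{pmatrix}1&-\gamma L\\-\gamma L&\gamma^2/D\end{pmatrix},\qquad \mu=\begin{pmatrix}\zeta_{\delta,1+\beta}\\-\gamma\zeta_{\delta,\beta}\end{pmatrix}.
$$

Hence $\gamma^2(1-DL^2)/D=\det G>0$, $\gamma^2G^{-1}=\Sigma$ and $G^{-1}\mu=A$. This is (2.5).

Finally, centring at $\delta$ adds the deterministic term $\sqrt k(\delta_k-\delta)$ to the second coordinate. Such a shift preserves the limit law if and only if it tends to zero. $\square$
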